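# The tailored space of state constrained optimal control and its dependence on the state equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the states of a control problem are discontinuous, multipliers for pointwise state constraints can be sought in the dual of Schiela's tailored space, the sum of all states and all continuous functions. We ask how much of the state equation this space retains. For Neumann boundary control in dimension $d\ge3$ with controls in $L_s$, the answer changes at $s=d-1$. At this exponent the space is the same for all symmetric, bounded measurable, uniformly elliptic coefficients on a Lipschitz domain. It is a vector lattice, and we identify its dual. For $1<s<d-1$ it is never closed under taking absolute values. In this range, for smooth data, two operators yield the same space if and only if they are proportional at the boundary to order $(d-1)/s-1$.

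**AMS MSC 2020:** 49K20, 46E35, 35J25

**Keywords:** optimal control, state constraints, Lagrange multipliers, critical exponent

## 1 Introduction

The classical multiplier rule for pointwise state constraints needs a control-to-state mapping $S$ with values in a space $C(Q)$ of continuous functions (cf. [3]). Schiela [10] removed this requirement by means of the *tailored space* $\tilde Y=\operatorname{ran}S+C(Q)$. Under a Slater condition and a density assumption he obtained multipliers in $\tilde Y^*$ that are represented by measures. His model problem is three dimensional Neumann boundary control with controls in $L_2$. He left open which measures belong to $\tilde Y^*$. To write a multiplier as an integral he assumed the estimate

$$\|\,|y|\,\|_{\tilde Y}\le C\|y\|_{\tilde Y}\qquad\forall y\in C(Q),\tag{1}$$

without deciding when it holds.

Since $\tilde Y$ is built from the solutions of one particular equation, one expects it to change with the equation. We ask *how much of the equation can be recovered from $\tilde Y$*. Consider Neumann control of $A=-\operatorname{div}\kappa\nabla+a$ on a bounded Lipschitz domain in $\mathbb R^d$, $d\ge3$, with controls in $L_s$. The coefficients are bounded and measurable, $\kappa$ is symmetric and uniformly positive definite, and $0\ne a\ge0$. For $s>d-1$ all states are continuous, so there are two cases to study.

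For $s=d-1$, the case of the model problem, nothing can be recovered. Every state of one equation differs from some state of any other equation by a continuous function. The dual space consists of the measures whose Newton potential lies in $L_{s/(s-1)}$ on the boundary, and (1) holds (Theorem 5.2).

For $1<s<d-1$ the estimate (1) always fails (Theorem 5.4). If the data are smooth, then $\tilde Y$ encodes exactly a finite boundary jet of $A$, up to a scalar factor (Theorem 5.5). For example, with $L_2$-controls on a smooth domain, $-\Delta+1$ and $-\Delta+2$ have the same tailored space if and only if $d\le7$.

We treat the critical case abstractly, by a necessary and sufficient condition for the inclusion of two tailored spaces. It applies to parabolic problems as well. The underlying inequality is related to work of Bourgain and Brezis [2], Stolyarov [12], and Long and Zou [8], which we discuss in Section 5.1.

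## 2 An Abstract Class of Control-to-State Mappings

Let $1<s<\infty$ and $q=s/(s-1)$. Balls are closed, and $\|\mu\|$ is the total variation of a signed measure $\mu\in M(Q)$.

**Framework 2.1.** (Domain of the states) Let $(Q,\rho)$ be a compact metric space of diameter at most one. Let $\lambda$ be a Borel measure with $C_0^{-1}r^D\le\lambda(B(x,r))\le C_0r^D$ for $x\in Q$ and $0<r\le1$.

**Framework 2.2.** (Critical pair)

(i) Let $\sigma$ be a Borel measure on $Q$ with $\sigma(B(x,r))\le C_0r^m$ for all balls, where $0<m\le D$. Set $U:=L_s(\sigma)$ and $\beta:=m/q$.

(ii) Let $K:Q\times Q\to\mathbb R$ be a Borel function, set to zero on the diagonal. For some $\alpha\in(0,1]$ and all $x\ne\xi$ let

$$|K(x,\xi)|\le C_0\,\rho(x,\xi)^{-\beta},\tag{2}$$

$$|K(x,\xi)-K(x',\xi)|\le C_0\,\rho(x,x')^\alpha\rho(x,\xi)^{-\beta-\alpha}\quad\text{if }2\rho(x,x')\le\rho(x,\xi).\tag{3}$$

(iii) Define $Su(x):=\int K(x,\xi)u(\xi)\,d\sigma(\xi)$ and $T\mu(\xi):=\int K(x,\xi)\,d\mu(x)$.

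In applications $K$ is a Green function, and $T\mu$ is an adjoint state restricted to the control region. We call $(\sigma,K)$ *critical* because (2) just fails to bound $K(x,\cdot)$ in $L_q(\sigma)$. In Sections 2–4 the generic constant $C$ depends only on $C_0,D,m,\alpha,s$, unless stated otherwise.

Let $\chi$ be zero on $[0,1/2]$, one on $[1,\infty)$, and affine in between. For $k\ge0$ set

$$\psi_k(t):=\chi(2^kt)-\chi(2^{k-1}t),\qquad K_k:=\psi_k(\rho)K.$$

The $\psi_k$ form a non-negative partition of unity on $(0,1]$. From (2) and (3) we obtain for all $x,x',\xi$

$$|K_k(x,\xi)|\le C2^{k\beta}1_{B(x,2^{1-k})}(\xi),\qquad|K_k(x,\xi)-K_k(x',\xi)|\le C2^{k\beta}\big(2^k\rho(x,x')\big)^\alpha.\tag{4}$$

Let $S_k,T_k$ be the operators with kernel $K_k$, and put $S^n:=\sum_{k\le n}S_k$ and $T^n:=\sum_{k\le n}T_k$. Hölder's inequality and Fubini's theorem give

$$|S_ku(x)-S_ku(x')|\le C\big(2^k\rho(x,x')\big)^\alpha\|u\|_s,\tag{5}$$

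$$\|T_k\mu\|_\infty\le C2^{k\beta}\|\mu\|,\qquad\|T_k\mu\|_{L_1(\sigma)}\le C2^{-k(m-\beta)}\|\mu\|.\tag{6}$$

Since $\beta<m\le D$, the integrals defining $Su$ and $T\mu$ converge absolutely $\lambda$-a.e. and $\sigma$-a.e., respectively, and $S:U\to L_1(\lambda)$ is continuous. If $u$ is bounded, then $S^nu\to Su$ uniformly, so that $Su\in C(Q)$.

Following [10, Definition 3.2] we set

$$\tilde Y:=\operatorname{ran}S+C(Q)\subset L_1(\lambda),\qquad\|y\|_{\tilde Y}:=\inf\{\|u\|_s+\|w\|_\infty:\ y=Su+w,\ w\in C(Q)\}.\tag{7}$$

This is a Banach space, being a quotient of $U\times C(Q)$. Bounded controls are dense in $U$, so the embedding $\tilde E:C(Q)\to\tilde Y$ has dense range and $\tilde E^*:\tilde Y^*\to M(Q)$ is injective.

## 3 Main results

### 3.1 The space of Lagrange multipliers

Denote by $\Pi_ny(x)$ the $\lambda$-mean of $y$ over $B(x,2^{-n})$.

**Proposition 3.1.** *We have $\operatorname{ran}\tilde E^*=\{\mu\in M(Q):T\mu\in L_q(\sigma)\}$. If $\mu=\tilde E^*y^*$, then $\|y^*\|=\max\{\|\mu\|,\|T\mu\|_q\}$ and*

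$$\langle y^*,y\rangle=\lim_{n\to\infty}\int_Q\Pi_ny\,d\mu\qquad\forall y\in\tilde Y.\tag{8}$$

*In particular, $\|y\|_{\tilde Y}\le\|y\|_{L_\infty(\lambda)}$ for all bounded $y\in\tilde Y$.*

### 3.2 Comparison of tailored spaces

For $k\ge0$ define

$$Z_k(x):=\{\xi:2^{-k-1}<\rho(x,\xi)\le2^{-k}\},\qquad\omega_k(x):=\int_{Z_k(x)}|K(x,\xi)|^q\,d\sigma(\xi).$$

By (2) these numbers are uniformly bounded. It turns out that they determine $\tilde Y$.

**Theorem 3.2.** *Let $(\sigma,K)$ and $(\sigma',K')$ be critical pairs for the same $(Q,\rho,\lambda)$ and the same $s$. Mark the objects of the second pair by a prime. The following assertions are equivalent:*

*(i) $\tilde Y'\subset\tilde Y$.*

*(ii) There is $C_1$ such that $\|T'\mu\|_{L_q(\sigma')}\le C_1(\|T\mu\|_{L_q(\sigma)}+\|\mu\|)$ for all $\mu\in M(Q)$.*

*(iii) There is $C_2$ such that*

$$\sum_{k=i}^l\omega_k'(x)\le C_2\Big(1+\sum_{k=i}^l\omega_k(x)\Big)\qquad\forall x\in Q,\ 0\le i\le l.\tag{9}$$

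*In this case $\|S'u\|_{\tilde Y}\le C\|u\|_s$, where $C$ depends only on $C_2$ and the constants of the frameworks.*

In particular, $\sigma'=\sigma$ and $|K'|\le C|K|$ imply $\tilde Y'\subset\tilde Y$. Thus the sign of $K$ has no influence on $\tilde Y$.

### 3.3 The lattice property

**Theorem 3.3.** *Let $(\sigma,K)$ be a critical pair and let $F:\mathbb R\to\mathbb R$ be Lipschitz continuous with $F(0)=0$. Then for all $y\in\tilde Y$*

$$F(y)\in\tilde Y,\qquad\|F(y)\|_{\tilde Y}\le C\operatorname{Lip}(F)\|y\|_{\tilde Y}.$$

*In particular, $\tilde Y$ is a vector lattice and (1) holds.*

Hence [10, Proposition 3.7] applies to every critical pair, even if $K$ changes sign. Each multiplier with a positive measure $\mu$ acts by integration, through a continuous trace operator $\tilde Y\to L_1(\mu)$.

## 4 Proof of the main results

Section 4.1 identifies the dual space. Section 4.2 contains the central step: up to an error of size $\|\mu\|$, the potential of $\mu$ behaves like a disjoint sum of potentials with one singular point each. In Section 4.3 we deduce the two theorems.

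### 4.1 Truncation and duality

**Lemma 4.1.** *For all $n\ge0$, $\mu\in M(Q)$ and $u\in U$,*

$$\|T^n\mu\|_q\le2\|T\mu\|_q+C\|\mu\|,\tag{10}$$

$$\sup_Q|\Pi_nSu-S^nu|\le C\|u\|_s.\tag{11}$$

*For fixed $u$ the left hand side of (11) tends to zero as $n\to\infty$.*

*Proof.* Let $f=T^n\mu$. By (6) and $\beta(q-1)=m-\beta$,

$$\|f\|_q^q\le\int|f|^{q-1}|T\mu|\,d\sigma+\|f\|_\infty^{q-1}\|f-T\mu\|_1\le\|f\|_q^{q-1}\|T\mu\|_q+C\|\mu\|^q.$$

This yields (10).

For $k\le n$, (5) gives $|\Pi_nS_ku-S_ku|\le C2^{(k-n)\alpha}\|u\|_s$. For $k>n$, (4) gives

$$|\Pi_nS_ku(x)|\le C2^{nD}2^{-k(D-\beta)}\int_{B(x,2^{1-n})}|u|\,d\sigma\le C2^{-(k-n)(D-\beta)}\|u\|_s.$$

Summation over $k$ proves (11). For bounded $u$ both $\Pi_nSu$ and $S^nu$ converge uniformly to $Su$. The last assertion follows by density. □

*Proof of Proposition 3.1.* Let $\mu=\tilde E^*y^*$. For bounded $u$ we have $\langle y^*,Su\rangle=\int u\,T\mu\,d\sigma$. Hence $\max\{\|\mu\|,\|T\mu\|_q\}\le\|y^*\|$.

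Conversely, let $T\mu\in L_q(\sigma)$. By (6) and (10), $T^n\mu\to T\mu$ weakly in $L_q(\sigma)$. For $y=Su+w$, Lemma 4.1 yields

$$\lim_n\int\Pi_ny\,d\mu=\lim_n\int(S^nu+w)\,d\mu=\int u\,T\mu\,d\sigma+\int w\,d\mu.\tag{12}$$

The left hand side depends only on $y$. So (12) defines a functional on $\tilde Y$ that extends $\mu$ and has norm at most $\max\{\|\mu\|,\|T\mu\|_q\}$. Injectivity of $\tilde E^*$ gives the norm identity and (8). The final assertion follows from (8) and the Hahn-Banach theorem. □

### 4.2 Decomposition of a measure

We first construct nested partitions that are adapted to the measure.

**Lemma 4.2.** *Let $\nu$ be a probability measure on $Q$ and $n\ge0$. There are points $x_1,\dots,x_J$, levels $0\le k_j\le n$ and Borel sets $Q_{j,k}$, $k_j\le k\le n$, with the following properties, where $Q_{j,n+1}:=\emptyset$.*

*(i) For each $0\le k\le n$ the sets $Q_{j,k}$ with $k_j\le k$ form a partition of $Q$. The corresponding points $x_j$ have mutual distances greater than $2^{-k}$.*

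*(ii) $Q_{j,k+1}\subset Q_{j,k}\subset B(x_j,2^{1-k})$.*

*(iii) $\nu(Q_{j,k_j})\le1/j$.*

*Proof.* Choose a maximal set of centers with mutual distances greater than $2^{-n}$. Partition $Q$ into Borel cells of level $n$, each within distance $2^{-n}$ of its center.

Given the cells of level $k+1$, take one of largest $\nu$-measure, with center $z$. Merge it with all cells whose centers lie in $B(z,2^{-k})$. The union is a cell of level $k$ with center $z$, and the merged cells are its children. Repeat this with the remaining cells of level $k+1$ until none is left.

Let $k_j$ be the smallest level at which $x_j$ is a center, and let $Q_{j,k}$ be its cell of level $k$. Then (i) and (ii) follow by induction. Moreover, for $k<n$ the set $Q_{j,k+1}$ is a heaviest child of $Q_{j,k}$.

Number the centers so that $\nu(Q_{j,k_j})$ is non-increasing. Fix $j$ with $t:=\nu(Q_{j,k_j})>0$. For each $i\le j$ select the cell $Q_{i,k}$ with the largest $k$ such that $\nu(Q_{i,k})\ge t$. All children of a selected cell have measure less than $t$, so no selected cell descends from another. The $j$ selected cells are therefore disjoint, and $jt\le1$. □

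For $k_j\le k\le n$ put $h_{j,k}:=2^{k\beta}1_{B(x_j,2^{2-k})}$.

**Lemma 4.3.** *If $\varepsilon_{j,k}\ge0$ and*

$$\sum_k\varepsilon_{j,k}\le C\,\frac{1+\log j}{j}\qquad\forall j,\tag{13}$$

*then $\|\sum_{j,k}\varepsilon_{j,k}h_{j,k}\|_{L_q(\sigma)}\le C$.*

*Proof.* For fixed $k$ the supports of the $h_{j,k}$ have bounded overlap, by Framework 2.1 and Lemma 4.2(i). Their heights grow geometrically in $k$. Thus $\sum_\Lambda h_{j,k}\le C\max_\Lambda h_{j,k}$ for every set $\Lambda$ of index pairs. Since $\|h_{j,k}\|_q\le C$, this implies

$$\Big\|\sum_\Lambda h_{j,k}\Big\|_q\le C(\#\Lambda)^{1/q}.$$

Let $r=(1+q)/2$. By (13), $\sum\varepsilon_{j,k}^r\le C$. So $\Lambda_t:=\{(j,k):\varepsilon_{j,k}>t\}$ has at most $Ct^{-r}$ elements and is empty for $t>C$. We conclude

$$\Big\|\sum\varepsilon_{j,k}h_{j,k}\Big\|_q\le\int_0^\infty\Big\|\sum_{\Lambda_t}h_{j,k}\Big\|_q\,dt\le C\int_0^Ct^{-r/q}\,dt\le C.\qquad\square$$

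**Proposition 4.4.** *Let $\|\mu\|=1$ and $n\ge0$. There are points $x_1,\dots,x_J$ and numbers $c_{j,k}$, $k\in\mathbb Z$, which vanish unless $0\le k\le n$, such that*

$$|c_{j,k}|\le1/j,\qquad\sum_{k\in\mathbb Z}|c_{j,k}-c_{j,k+1}|\le2/j,\tag{14}$$

*and such that for every critical pair $(\sigma,K)$*

$$\bigg|\,\|T^n\mu\|_q-\Big(\sum_{j,k}|c_{j,k}|^q\,\omega_k(x_j)\Big)^{1/q}\bigg|\le C.\tag{15}$$

*Proof.* Apply Lemma 4.2 to $\nu=|\mu|$. For $k_j\le k\le n$ set

$$c_{j,k}:=\mu(Q_{j,k}),\qquad e_{j,k}:=\nu(Q_{j,k}\setminus Q_{j,k+1}),$$

and let $c_{j,k}:=0$ otherwise. These choices do not depend on $(\sigma,K)$. For $k_j\le k\le n$ we have $|c_{j,k}-c_{j,k+1}|\le e_{j,k}$, and $\sum_ke_{j,k}\le1/j$. This gives (14). Define

$$f_j:=K(x_j,\cdot)\sum_kc_{j,k}1_{Z_k(x_j)},\qquad\text{so that}\qquad\|f_j\|_q^q=\sum_k|c_{j,k}|^q\omega_k(x_j).$$

*Step 1: moving the mass of each cell to its center.* By (4) and Lemma 4.2(ii),

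$$\Big|\int_{Q_{j,k}}K_k(x,\cdot)\,d\mu(x)-c_{j,k}K_k(x_j,\cdot)\Big|\le Ch_{j,k}\sum_{l=k}^n2^{-\alpha(l-k)}e_{j,l}.$$

The coefficients of $h_{j,k}$ on the right, summed over $k$, are at most $C/j$. With $g_j:=\sum_kc_{j,k}K_k(x_j,\cdot)$, Lemma 4.3 yields $\|T^n\mu-\sum_jg_j\|_q\le C$.

*Step 2: removing the cut-off functions.* On $Z_k(x_j)$ we have $\psi_k+\psi_{k+1}=1$, and thus

$$|g_j-f_j|\le|c_{j,k+1}-c_{j,k}|\,|K(x_j,\cdot)|.$$

Hence $|g_j-f_j|\le Cj^{-1}h_{j,k_j}+C\sum_ke_{j,k}h_{j,k}$, where the first term accounts for $k=k_j-1$. Lemma 4.3 and Step 1 give $\|T^n\mu-\sum_jf_j\|_q\le C$.

*Step 3: separating the supports.* Set

$$L_j:=2+\lceil2\beta^{-1}\log_2j\rceil,\qquad B_j:=B(x_j,2^{-k_j-L_j}),\qquad O_j:=B_j\setminus\bigcup_{l:\,k_l>k_j}B_l.$$

Balls $B_j$ with equal $k_j$ are disjoint by Lemma 4.2(i). So the sets $O_j$ are pairwise disjoint. We claim that $g:=\sum_j|f_j|1_{Q\setminus O_j}$ satisfies $\|g\|_q\le C$.

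Outside $B_j$ the function $|f_j|$ is bounded by $Cj^{-1}$ times the sum of the $h_{j,k}$ with $k<k_j+L_j$. These coefficients satisfy (13), so Lemma 4.3 controls this part of $g$.

Now let $\xi\in B_l$ and $k_j<k_l$. Then $\rho(x_j,x_l)>2^{-k_l}$, and thus $\rho(x_j,\xi)>2^{-k_l-1}$. Since $\sum_j|c_{j,k}|\le1$ for each $k$,

$$\sum_{j:\,k_j<k_l}|f_j(\xi)|\le C\sum_{k\le k_l}2^{k\beta}\sum_j|c_{j,k}|\le C2^{k_l\beta}.$$

Moreover $\|2^{k_l\beta}1_{B_l}\|_q\le C2^{-L_l\beta}\le Cl^{-2}$. Summation over $l$ proves the claim.

At every point, both $|\sum_jf_j|$ and $(\sum_j|f_j|^q)^{1/q}$ differ from $\sum_j|f_j|1_{O_j}$ by at most $g$. Their $L_q$-norms therefore differ by at most $2\|g\|_q$. Together with Step 2 this is (15). □

### 4.3 Comparison and superposition

*Proof of Theorem 3.2.* (iii) ⇒ (ii). Let $\|\mu\|=1$ and apply Proposition 4.4. For $t>0$ the set $\{k:|c_{j,k}|^q>t\}$ consists of a finite number $n_j(t)$ of maximal intervals of integers. By (14),

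$$\int_0^\infty n_j(t)\,dt=\frac12\sum_k\big||c_{j,k}|^q-|c_{j,k+1}|^q\big|\le qj^{-q}.$$

We apply (9) to each interval and integrate over $t$:

$$\sum_k|c_{j,k}|^q\omega_k'(x_j)\le C_2\Big(qj^{-q}+\sum_k|c_{j,k}|^q\omega_k(x_j)\Big).$$

Summing over $j$ and using (15) for both pairs, followed by (10), we find

$$\|(T')^n\mu\|_q\le C(\|T^n\mu\|_q+1)\le C(\|T\mu\|_q+1).$$

Here $C$ also depends on $C_2$, but not on $n$. Fatou's lemma gives (ii).

(ii) ⇒ (i). For bounded $u$ the function $S'u$ is continuous. Proposition 3.1 and the Hahn-Banach theorem give

$$\|S'u\|_{\tilde Y}=\sup\Big\{\int u\,T'\mu\,d\sigma':\ \|\mu\|\le1,\ \|T\mu\|_q\le1\Big\}.\tag{16}$$

By (ii) this is at most $2C_1\|u\|_s$. The estimate extends to all $u$, because $\tilde Y$ is complete and embedded in $L_1(\lambda)$. This also proves the last assertion of the theorem.

(i) ⇒ (ii). By the closed graph theorem $S':U'\to\tilde Y$ is continuous. Now (ii) follows from (16).

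(ii) ⇒ (iii). Let $\lambda_{x,n}$ be the normalized restriction of $\lambda$ to $B(x,2^{-n})$. By duality, (11) and $\omega_n(x)\le C$ imply

$$\big\|T\lambda_{x,n}-K(x,\cdot)1_{Q\setminus B(x,2^{-n})}\big\|_q\le C.$$

For $\mu=\lambda_{x,l+1}-\lambda_{x,i}$ the norm $\|T\mu\|_q$ thus differs from $(\sum_{k=i}^l\omega_k(x))^{1/q}$ by at most $C$. The same holds for the second pair. Since $\|\mu\|\le2$, (ii) yields (9). □

*Proof of Theorem 3.3.* Suppose first that $G\in C^1(\mathbb R)$ has a bounded, Lipschitz continuous derivative $\dot G$, and that $w$ is Lipschitz continuous. With $S^{-1}u:=0$, telescoping gives $\lambda$-a.e.

$$G(Su+w)=G(w)+\sum_{k\ge0}p_k\,S_ku,\qquad p_k:=\int_0^1\dot G\big(w+S^{k-1}u+tS_ku\big)\,dt.$$

The series equals $S'u$ for the kernel $K'(x,\xi):=\sum_kp_k(x)K_k(x,\xi)$, which satisfies $|K'|\le\|\dot G\|_\infty|K|$. By (5),

$$|p_k(x)-p_k(x')|\le C\operatorname{Lip}(\dot G)\big(\|u\|_s+\operatorname{Lip}(w)\big)\big(2^k\rho(x,x')\big)^\alpha.$$

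If $2\rho(x,x')\le\rho(x,\xi)$, only indices with $2^{-k}$ comparable to $\rho(x,\xi)$ contribute to $K'(x,\xi)-K'(x',\xi)$. So (4) shows that $K'$ satisfies (3). Theorem 3.2 now yields $G(Su+w)\in\tilde Y$. It also yields

$$\|G(Su)-G(0)\|_{\tilde Y}\le C\quad\text{if }\|u\|_s\le1,\ \|\dot G\|_\infty\le1,\ \operatorname{Lip}(\dot G)\le2.\tag{17}$$

Now let $F$ and $y=Su+w$ be general. Approximate $F$ uniformly on $\mathbb R$ by functions $G_i$ as above, and $w$ uniformly by Lipschitz functions $w_i$. Then $G_i(Su+w_i)-F(y)\to0$ in $L_\infty(\lambda)$. By the last assertion of Proposition 3.1, $G_i(Su+w_i)$ is a Cauchy sequence in $\tilde Y$. Hence $F(y)\in\tilde Y$.

For the estimate we may rescale the argument and the value of $F$, and assume $\operatorname{Lip}(F)\le1$ and $\|u\|_s+\|w\|_\infty\le1$. Then (17) applies to $G(z):=\int_0^1F(z+t)\,dt$. The function $F(y)-G(Su)+G(0)$ lies in $\tilde Y$ and is bounded by $2$. By Proposition 3.1 its norm is at most $2$. □

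## 5 Applications

### 5.1 Relation to known results

For positive measures, assertion (ii) of Theorem 3.2 is immediate when the kernels are positive and pointwise comparable. Such comparisons of Green functions go back to [7]. The difficulty lies in signed measures, for which cancellation may make $T\mu$ much smaller than $T|\mu|$. These cannot be avoided if one wants to identify $\tilde Y$.

A model for our comparison is the theorem of Bourgain and Brezis [2] that a vector field in $\dot W^{1,d}(\mathbb R^d)$ is a gradient plus a bounded field. Stolyarov [12] proved Maz'ya's $\Phi$-inequalities. They contain (ii) for homogeneous convolution kernels and smooth densities of mean zero. Long and Zou [8] characterized such inequalities for a wider class of Euclidean potentials by tests along paths of masses. For scalar sources their test reduces to annular sums for a point mass. Condition (9) is of this type, and we do not claim the testing principle as new. We need it for kernels without translation invariance and for lower dimensional control measures, which is what Section 4 provides.

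Three devices in that section are borrowed. Following a heaviest child is taken from [12, Lemma 4.2]. The counting estimate in Lemma 4.3 is familiar from greedy approximation [15]. The telescoping in the proof of Theorem 3.3 is due to Meyer [9].

In Section 5.3 we use solutions that concentrate at a boundary point, as in the boundary determination of conductivities [6, 1]. In those works the datum is the Dirichlet-to-Neumann map, while here it is only the set $\tilde Y$. We know of no earlier study of the dependence of $\tilde Y$ on the equation.

### 5.2 Boundary control at the critical exponent

**Assumption 5.1.** $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain with boundary $\Gamma$. The matrix $\kappa\in L_\infty(\Omega;\mathbb R^{d\times d})$ is symmetric and uniformly positive definite, and $a\in L_\infty(\Omega)$ satisfies $0\ne a\ge0$.

Let $d\ge3$ and let $\sigma$ be the surface measure on $\Gamma$. For bounded $u$ the solution of

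$$\int_\Omega\langle\kappa\nabla y,\nabla v\rangle+ayv\,dx=\int_\Gamma uv\,d\sigma\qquad\forall v\in H^1(\Omega)$$

is $Su=\int_\Gamma N(\cdot,\xi)u(\xi)\,d\sigma(\xi)$. By Theorem A.1 the Green function satisfies

$$C^{-1}|x-\xi|^{2-d}\le N(x,\xi)\le C|x-\xi|^{2-d}.\tag{18}$$

The integral defines $S$ on every $L_s(\Gamma)$, and $Su$ is a continuous local weak solution of $Ay=0$ in $\Omega$. We write $\tilde Y_s(A)$ for the space (7) with $Q=\overline\Omega$ and $U=L_s(\Gamma)$. From now on constants may depend on $\Omega$ and on the coefficients.

**Theorem 5.2.** *Suppose that Assumption 5.1 holds, $d\ge3$ and $s=d-1$. Then*

$$\tilde Y_s(A)=\Big\{\int_\Gamma|\cdot-\xi|^{2-d}u(\xi)\,d\sigma(\xi):\ u\in L_{d-1}(\Gamma)\Big\}+C(\overline\Omega),$$

$$\operatorname{ran}\tilde E^*=\Big\{\mu\in M(\overline\Omega):\ \int_{\overline\Omega}|x-\cdot|^{2-d}\,d\mu(x)\in L_{\frac{d-1}{d-2}}(\Gamma)\Big\}.$$

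*Up to equivalence of norms, both spaces are independent of $\kappa$ and $a$. Moreover, $\tilde Y_s(A)$ is a vector lattice and satisfies (1).*

*Proof.* Let $\rho$ be the normalized Euclidean distance and $\lambda$ the Lebesgue measure. Then $D=d$, $m=d-1$, $q=(d-1)/(d-2)$ and $\beta=d-2$. Both $N$ and $|x-\xi|^{2-d}$ form critical pairs with $\sigma$, the former by Theorem A.1. By (18), condition (9) holds in both directions. Apply Theorem 3.2, Proposition 3.1 and Theorem 3.3. □

**Remark 5.3.**

(i) Let $d=3$, and let $S,S'$ belong to any two sets of coefficients as in Assumption 5.1. Then for each $u\in L_2(\Gamma)$ there is $u'\in L_2(\Gamma)$ such that $Su-S'u'\in C(\overline\Omega)$ and $\|u'\|_2+\|Su-S'u'\|_\infty\le C\|u\|_2$.

(ii) Only an upper bound on $\sigma$ was used. So $\Gamma$ may be replaced by any measurable control region in $\Gamma$. This covers the space in [10, Section 5.3], where controls have higher integrability on a given active set and contribute only continuous functions from there.

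### 5.3 Boundary control below the critical exponent

In this section Assumption 5.1 holds for all operators, $d\ge3$, and

$$1<s<d-1,\qquad\theta:=\frac{d-1}{s}-1>0.$$

A state of height one and width $r$ now costs only $r^\theta$. This is the source of both results below.

**Theorem 5.4.** *The estimate (1) fails in $\tilde Y_s(A)$. There is $y\in\operatorname{ran}S$ with $|y|\notin\tilde Y_s(A)$.*

*Proof.* For $x_0\in\Gamma$ let $e$ be the unit axis of an interior cone at $x_0$. All constants below are independent of $x_0$ and of small $r>0$. The control $u_r:=r^{-1}1_{\Gamma\cap B(x_0,r)}$ satisfies $\|u_r\|_s\le Cr^\theta$. By (18),

$$Su_r\ge c>0\ \text{ on }\Omega\cap B(x_0,r),\qquad0\le Su_r(x)\le C\min\{1,(r/|x-x_0|)^{d-2}\}.$$

For $L>1$ put $x_1:=x_0+re$, $x_2:=x_0+Lre$, and

$$z:=S(u_r-\tau u_{Lr}),\qquad\tau:=Su_r(x_2)/Su_{Lr}(x_2)\le CL^{2-d}.$$

Fix $L$ so large that $z(x_1)\ge c/2$. We also have $z\in C(\overline\Omega)$, $z(x_2)=0$ and $\|z\|_{\tilde Y}\le Cr^\theta$.

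Suppose that $y\in\operatorname{ran}S$ and $|y|=Sv+w$ with $w\in C(\overline\Omega)$. By (18), $S1$ lies between two positive constants. So $Sv+C\|w\|_\infty S1$ is a non-negative solution of the homogeneous equation in $\Omega$. Harnack's inequality, along a chain of balls whose length does not depend on $r$, gives

$$|y(x_1)|\le C\big(|y(x_2)|+\|w\|_\infty\big).\tag{19}$$

For $y=z$ this shows that $\|\,|z|\,\|_{\tilde Y}$ stays away from zero as $r\to0$. Thus (1) fails.

Next choose a sequence of disjoint balls centered on $\Gamma$. Construct $z_i$ at the center of the $i$-th ball, with its points $x_1^i,x_2^i$ inside that ball. Take $r$ so small that $i|z_i|\le2^{-i}$ outside the ball, and that the control of $iz_i$ has norm at most $2^{-i}$. Then $y:=\sum_iiz_i\in\operatorname{ran}S$, while $|y(x_2^i)|\le1$ and $|y(x_1^i)|\to\infty$. By (19), $|y|\notin\tilde Y_s(A)$. □

Let $\delta(x):=\operatorname{dist}(x,\Gamma)$, and let $A'=-\operatorname{div}\kappa'\nabla+a'$ be a second operator with control-to-state mapping $S'$.

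**Theorem 5.5.** *Let $\Gamma$ be of class $C^\infty$ and $\kappa,\kappa',a,a'\in C^\infty(\overline\Omega)$. The following assertions are equivalent:*

*(i) $\tilde Y_s(A)\subset\tilde Y_s(A')$.*

*(ii) $\tilde Y_s(A)=\tilde Y_s(A')$.*

*(iii) There is a strictly positive $\varphi\in C^\infty(\overline\Omega)$ such that*

$$A'-\varphi A=\sum_{|\gamma|\le2}b_\gamma\partial^\gamma\quad\text{with}\quad|b_\gamma|\le C\delta^{\theta+|\gamma|-2}\ \text{ in }\Omega.\tag{20}$$

*If $\Gamma$ is only of class $C^1$, $\kappa,\kappa'\in C(\overline\Omega)$ and $a,a'\in L_\infty(\Omega)$, then (i) still implies that $\kappa'(x)$ is a multiple of $\kappa(x)$ for every $x\in\Gamma$.*

We prepare the proof by two lemmas. Fix a boundary point, taken as the origin. Let $H$ be the open inner tangent half-space there, and put

$$\kappa_0:=\kappa(0),\qquad\Psi(z):=\langle\kappa_0^{-1}z,z\rangle^{(2-d)/2}.$$

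**Lemma 5.6.** *Let $\Gamma$ be of class $C^1$, $\kappa\in C(\overline\Omega)$ and $\zeta\in\partial H$. There are controls $u_r$ with $\|u_r\|_s=o(r^j)$ for every $j<\theta$, and a constant $c>0$, such that along a sequence $r\to0$*

$$v_r(z):=Su_r(rz)\to c\,\Psi(z-\zeta)\quad\text{locally uniformly in }H.$$

*Proof.* Choose $\xi_r\in\Gamma$ with $\xi_r/r\to\zeta$. Set $\Gamma_r:=\Gamma\cap B(\xi_r,r/|\log r|)$ and $u_r:=r^{d-2}\sigma(\Gamma_r)^{-1}1_{\Gamma_r}$. Then $\|u_r\|_s\le Cr^\theta|\log r|^{(d-1)/q}$.

Outside any fixed neighborhood of $\zeta$, (18) shows that $v_r$ is comparable to $|z-\zeta|^{2-d}$ on $\Omega/r$ for small $r$. The constants do not depend on the neighborhood. Caccioppoli's inequality bounds $1_{\Omega/r}\nabla v_r$ in $L_2$ on compact subsets of $\mathbb R^d\setminus\{\zeta\}$. By interior Hölder estimates, a subsequence converges locally uniformly in $H$ to a function $v$ comparable to $|z-\zeta|^{2-d}$. Passing to the limit in the weak formulation gives

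$$\int_H\langle\kappa_0\nabla v,\nabla\phi\rangle\,dz=0\qquad\forall\phi\in C_c^\infty(\mathbb R^d\setminus\{\zeta\}).$$

A linear change of variables and an even reflection turn $v$ into a positive harmonic function on punctured space that vanishes at infinity. By Bôcher's theorem it is a multiple of the fundamental solution. □

**Lemma 5.7.** *Let $P$ be a constant coefficient operator of order at most two. If $P\Psi$ vanishes on a hyperplane that does not contain the origin, then $P$ is a multiple of $\operatorname{div}\kappa_0\nabla$.*

*Proof.* Away from the origin $P\Psi$ solves $\operatorname{div}\kappa_0\nabla v=0$, and it tends to zero at infinity. By the maximum principle it vanishes on the side of the hyperplane that does not contain the origin. By analyticity it vanishes on $\mathbb R^d\setminus\{0\}$. As a distribution it is supported at the origin, so its Fourier transform is a polynomial. This transform is a non-zero multiple of $P(i\eta)/\langle\kappa_0\eta,\eta\rangle$. Hence $\langle\kappa_0\eta,\eta\rangle$ divides the symbol of $P$. □

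*Proof of Theorem 5.5.* *Step 1: continuous coefficients.* Assume (i). The inclusion is continuous by the closed graph theorem. For the controls of Lemma 5.6 we therefore have

$$Su_r=S'u_r'+w_r,\qquad\|w_r\|_\infty=o(r^j)\quad\forall j<\theta.\tag{21}$$

Hence $S'u_r'(r\,\cdot)\to c\Psi(\cdot-\zeta)$ locally uniformly in $H$. By Caccioppoli's inequality the convergence is also weak in $H^1_{\rm loc}(H)$. It follows that $\operatorname{div}\kappa'(0)\nabla\Psi=0$ in $H$. Lemma 5.7 proves the last assertion of the theorem.

*Step 2: (i) implies (iii).* Let $\mathbf n:=\nabla\delta$ near $\Gamma$. Choose a smooth positive $\varphi$ which equals $\langle\kappa'\mathbf n,\mathbf n\rangle/\langle\kappa\mathbf n,\mathbf n\rangle$ near $\Gamma$. Then the second order symbol of $R:=A'-\varphi A=\sum b_\gamma\partial^\gamma$ vanishes on $\mathbf n$ there.

Fix a boundary point as the origin. Give the Taylor term of degree $i$ of $b_\gamma$ the weight $i+2-|\gamma|$. Suppose that some non-zero term has weight less than $\theta$, and let $j$ be the least weight of a non-zero term. Consider the rescaled operator

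$$R_r:=\sum_\gamma r^{2-|\gamma|}b_\gamma(rz)\,\partial^\gamma,$$

and define $A_r'$ in the same way. The coefficients of $r^{-j}R_r$ converge in $C^\infty_{\rm loc}(H)$ to those of an operator $P\ne0$ with polynomial coefficients. The second order symbol of $P$ vanishes on $\mathbf n(0)$.

Since $ASu_r=0$ and $A'S'u_r'=0$, (21) gives

$$r^{-j}R_rv_r=A_r'\big(r^{-j}w_r(r\,\cdot)\big)\to0\quad\text{in }\mathcal D'(H).$$

Thus $P[\Psi(\cdot-\zeta)]=0$ in $H$ for every $\zeta\in\partial H$. Fix $z\in H$, and let $P_z$ be $P$ with its coefficients frozen at $z$. Then $P_z\Psi=0$ on $z+\partial H$. By Lemma 5.7, $P_z$ is a multiple of $\operatorname{div}\kappa_0\nabla$. Its second order symbol vanishes on $\mathbf n(0)$, so $P_z=0$. This contradicts $P\ne0$.

Hence all derivatives of $b_\gamma$ of order less than $\theta+|\gamma|-2$ vanish on $\Gamma$. Taylor's formula yields (20).

*Step 3: (iii) implies (ii).* Condition (iii) is symmetric in $A$ and $A'$. By density it suffices to prove $\|Su\|_{\tilde Y_s(A')}\le C$ for smooth $u$ with $\|u\|_s=1$.

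Let $y=Su$, and let $y'$ solve $A'y'=0$ with $y'=y$ on $\Gamma$. Then $y'=S'u'$ with $u'=\Lambda_{A'}\Lambda_A^{-1}u$, where $\Lambda_A$ is the Dirichlet-to-Neumann map. Theorem A.2(i) gives $\|u'\|_s\le C$. The smooth function $w:=y-y'$ satisfies

$$A'w=Ry\ \text{ in }\Omega,\qquad w=0\ \text{ on }\Gamma,$$

where $R=A'-\varphi A$. It remains to bound $\|w\|_\infty$.

Put $V(z):=\int_\Gamma|z-\xi|^{2-d}|u(\xi)|\,d\sigma(\xi)$. Interior estimates and (18) give $\delta^{|\gamma|}|\partial^\gamma y|\le CV$ for $|\gamma|\le2$. By (20), $|Ry|\le C\delta^{\theta-2}V$. We claim that

$$|Ry|\le C\delta^{-2},\qquad\int_{\Omega\cap B(x_0,r)}\delta\,|Ry|\,dz\le Cr^{d-1}\quad\forall x_0\in\Gamma,\ r>0.\tag{22}$$

The first bound follows from Hölder's inequality, which gives $V\le C\delta^{-\theta}$. For the second, note that $V(z)\le2^{d-2}V(\xi)$ if $\xi\in\Gamma$ is nearest to $z$. By Theorem A.2(iii), $V|_\Gamma$ is bounded in $L_{(d-1)/\theta}(\Gamma)$. For small $r$, normal coordinates and Hölder's inequality thus bound the integral in (22) by

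$$C\int_0^rt^{\theta-1}\,dt\int_{\Gamma\cap B(x_0,2r)}V\,d\sigma\le Cr^\theta r^{d-1-\theta}.$$

Large $r$ are handled by a finite covering of $\Gamma$ and the first bound.

Finally, $w(x)=\int_\Omega G_D(x,z)Ry(z)\,dz$ with the Dirichlet Green function of $A'$. We combine Theorem A.2(ii) with (22). The ball $|z-x|<\delta(x)/2$ contributes at most $C$. For $i\ge0$ and $r_i:=2^i\delta(x)$, the shell $r_i/2\le|z-x|<r_i$ lies in a ball of radius $2r_i$ centered on $\Gamma$. It contributes at most

$$C\delta(x)\,r_i^{-d}\,r_i^{d-1}=C2^{-i}.$$

Summation gives $\|w\|_\infty\le C$. Since (ii) implies (i), the proof is complete. □

**Remark 5.8.** For $L_2$-controls we have $\theta=(d-3)/2$. For smooth data, Theorems 5.2 and 5.5 then read as follows.

| Dimension | $\tilde Y_2(A)=\tilde Y_2(A')$ holds |
|---|---|
| $3$ | always |
| $4,\,5$ | iff $\kappa'$ and $\kappa$ are proportional at each point of $\Gamma$ |
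| $6,\,7$, scalar $\kappa,\kappa'$ | iff $\nabla(\kappa'/\kappa)=0$ on $\Gamma$ |
| $8,\,9$, $\kappa'=\kappa$ | iff $a'=a$ on $\Gamma$ |

The criterion in the second row also holds for $d=3$ and every $1<s<2$.

### 5.4 Parabolic problems

Theorem 3.2 also applies when the kernels are not pointwise comparable. Let $d\ge1$ and $Q=\overline\Omega\times[0,t_f]$. Consider $\partial_t+A$ with zero initial value and a Neumann boundary condition. The control is either the source term or the Neumann datum.

**Theorem 5.9.** *Suppose that Assumption 5.1 holds, with coefficients independent of time. Let $s=(d+2)/2$ for distributed control and $s=d+1$ for boundary control. In each case $\tilde Y$ is independent of $\kappa$ and $a$, is a vector lattice, and satisfies (1).*

*Proof.* Use the distance $\max\{|x-\xi|,|t-\tau|^{1/2}\}$. After a parabolic dilation $Q$ has diameter at most one. We have $D=d+2$, and $m=d+2$ or $m=d+1$, respectively. In both cases $\beta=d$. By Theorem A.1 the heat kernel forms a critical pair with the control measure.

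Let $\ell$ be the distance of $x$ from the spatial control region. If $2\ell\le2^{-k}\le\sqrt t$, the lower Gaussian bound on the set

$$\{(\xi,\tau):|\xi-x|\le2^{-k},\ 4^{-k-1}<t-\tau\le4^{-k}\}$$

shows that $c\le\omega_k(x,t)\le C$. If $2^{-k}<\ell$, then $\omega_k(x,t)=0$. If $2^{-k}>\sqrt t$, then $\omega_k(x,t)\le C4^kt$, since only $0<\tau<t$ contributes.

So the indices outside the first range contribute a bounded total. That range does not depend on the coefficients, and (9) follows for any two sets of coefficients. Apply Theorems 3.2 and 3.3. □

For $L_2$-controls this covers distributed control in two space dimensions and boundary control in one.

## 6 Conclusion and Outlook

For a critical kernel the tailored space depends only on the size of the kernel on annuli, and it is always a vector lattice. For three dimensional Neumann control in $L_2$ there is consequently one state space and one multiplier space for all coefficients satisfying Assumption 5.1. Below the critical exponent the lattice property is lost. For smooth data the space then records a finite boundary jet of the operator, whose order we have determined.

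Our classification below the critical exponent needs smooth data. For continuous coefficients we have only a necessary condition, and it would be interesting to find a substitute for (20) when the coefficients are merely measurable. Discrete versions of Theorem 5.2, with constants independent of the mesh, could be of use in the analysis of discrete multipliers.

## A Tools from the theory of elliptic and parabolic equations

We collect the known estimates that were used in Section 5.

**Theorem A.1.** *Suppose that Assumption 5.1 holds.*

*(i) On every bounded time interval the Neumann heat kernel of $A$ satisfies, for $x,\xi\in\overline\Omega$,*

$$C^{-1}t^{-d/2}e^{-C|x-\xi|^2/t}\le\mathcal H_t(x,\xi)\le Ct^{-d/2}e^{-|x-\xi|^2/(Ct)}.$$

*The kernel $\mathcal H_{t-\tau}(x,\xi)1_{t>\tau}$ satisfies (2) and (3) for the parabolic distance, with $\beta=d$ and some $\alpha>0$.*

*(ii) If $d\ge3$, the Neumann Green function satisfies (18), and (3) with $\beta=d-2$ and some $\alpha>0$.*

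*Proof.* For the kernel $\mathcal H^0$ with $a=0$ the Gaussian bounds can be found in [5, Chapter 3]; cf. [13] for their stability under uniformly elliptic changes of the form. They carry over to $\mathcal H$ because $e^{-t\|a\|_\infty}\mathcal H_t^0\le\mathcal H_t\le\mathcal H_t^0$. By coercivity $\mathcal H_t$ decays exponentially for $t\ge1$. So $N=\int_0^\infty\mathcal H_t\,dt$ satisfies (18).

Both Hölder bounds follow by applying the De Giorgi-Nash estimates away from the pole. These estimates hold up to $\Gamma$, since a bi-Lipschitz flattening and an even reflection reduce them to interior estimates. □

**Theorem A.2.** *Suppose in addition that $d\ge3$ and that $\Gamma$, $\kappa$ and $a$ are of class $C^\infty$ up to the boundary.*

*(i) The Dirichlet-to-Neumann map $\Lambda_A$ is an invertible elliptic classical pseudodifferential operator of order one. For two such operators, $\Lambda_{A'}\Lambda_A^{-1}$ is bounded on $L_s(\Gamma)$ for $1<s<\infty$.*

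*(ii) The Dirichlet Green function satisfies*

$$0\le G_D(x,z)\le C\min\big\{|x-z|^{2-d},\ \delta(x)\delta(z)|x-z|^{-d}\big\}.$$

*(iii) For $1<s<d-1$ the kernel $|x-\xi|^{2-d}$ defines a bounded operator from $L_s(\Gamma)$ to $L_{s^*}(\Gamma)$, where $1/s^*=1/s-1/(d-1)$.*

*Proof.* For (i) see [14, Chapters 7 and 13]; invertibility follows from coercivity. For $a=0$, (ii) is contained in [4, Theorem 3.3], and $a\ge0$ only decreases $G_D$. Assertion (iii) is the Hardy-Littlewood-Sobolev inequality [11, Chapter V] in local charts. □
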